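# A Short Proof for Shrinkage Tuning Parameter Selection with a Diverging Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li and Leng (2009) stated that a modified BIC consistently selects a linear model, and the tuning parameter of a shrinkage estimator, when the number of predictors $d$ diverges with the sample size $n$. We derive their three theorems from one inequality, proved by one union bound that covers underfitted and overfitted models together. As in their work, the errors are normal, the dimension and the smallest coefficient obey rate conditions, and the shrinkage path contains a suitable reference estimator. Their overfitting theorem needs no condition on the design. For the other two we use the lower bound on the smallest sample eigenvalue that they also use. We prove this bound from their conditions when $d^2/n\to0$, and throughout their range of $d$ when linear combinations of the predictors have bounded kurtosis. When $d^2/n\not\to0$, a counterexample shows that these two theorems are false under the printed conditions alone.

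KEY WORDS: BIC; Difference of Projections; Diverging Number of Parameters; SCAD; Selection Consistency

## 1. INTRODUCTION

Shrinkage estimators such as SCAD (Fan and Li, 2001) and the adaptive LASSO (Zou, 2006) find the true model only if they are well tuned. Wang, Li and Leng (2009), hereafter WLL, proposed a modified BIC for this purpose when the predictor dimension diverges. Their Theorems 1 and 2 exclude underfitted and overfitted models. Their main result, Theorem 3, gives the consistency of the tuned estimator. We follow the numbering and assumptions of their version of September 28, 2008.

WLL control underfitting through the estimation error of the full model. They control overfitting by residualizing the irrelevant predictors, bounding the resulting Gram matrix, and bounding the largest correlation with the residual. Both cases then recur for shrinkage estimators.

Work on related criteria, much of which allows $d>n$, is usually divided in a similar way. Luo and Chen (2013), extending Chen and Chen (2008), treat two cases and bound three families of noise terms with a chi-square tail expansion. Zhang, Liu and Yang (2026), who also allow heavier tails, treat three classes of models. The shortest alternative known to us is that of Kim, Kwon and Choi (2012), for a criterion linear in the residual sum of squares. As we recall it, their argument expands around the oracle estimator coordinate by coordinate. This route needs one maximal inequality for the oracle coefficients and another for the residual correlations, and it uses an eigenvalue bound even for overfitted models.

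Our proof needs one union bound and no division of the models into classes. It never estimates the error of a coefficient vector. Two models that differ in $k$ predictors have projection matrices whose difference has rank at most $k$. A single chi-square variable therefore controls all the noise in their comparison, and the binomial theorem sums the failure probabilities.

The ingredients have precedents. The closest is Rahnama Rad (2011), who used the difference of projections to compare models of equal size, through an exact Gaussian integral and the pairing of its eigenvalues. We use the rank instead, which lets the sizes differ. Weighted union bounds and the absorption of a cross term into a square are standard in model selection (Birgé and Massart, 2001). So is our lower bound on the omitted signal (e.g., Wang, Kim and Li, 2013, Remark 4). Our contribution is the short proof obtained by combining these ideas, together with a correction to the design conditions of WLL.

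Section 2 states the key inequality and the theorems. Section 3 examines the design condition through three examples, and Section 4 concludes. Complete proofs are in the Appendix.

## 2. BIC WITH UNPENALIZED AND SHRINKAGE ESTIMATORS

### 2.1. The BIC Criterion

Consider the model
$$\mathbb Y=\mathbb X\beta_0+\varepsilon ,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{2.1}$$
where $\varepsilon$ is independent of the $n\times d$ matrix $\mathbb X$. The rows $X_i$ of $\mathbb X$ are independent and identically distributed, with mean zero, unit variances and covariance matrix $\Sigma$. Their distribution, $d$ and $\beta_0$ may depend on $n$. This model is assumed throughout.

Write $F=\{1,\dots,d\}$ for the full model and $T=\{j:\beta_{0j}\ne0\}$ for the true one, whose size may diverge. Put $\beta_{\min}=\min_{j\in T}|\beta_{0j}|$, with $\beta_{\min}=1$ if $T$ is empty. For $S\subset F$, let $\mathbb X_S$ consist of the columns $\mathbb X_j$, $j\in S$, and let $P_S$ be the orthogonal projection onto their span. With $\mathrm{SSE}_S=\|\mathbb Y-P_S\mathbb Y\|^2$, the criterion of WLL is
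$$\mathrm{BIC}_S=\log(\mathrm{SSE}_S/n)+a_n|S|,\qquad a_n=C_n\frac{\log n}{n}.\tag{2.2}$$

### 2.2. The Main Challenge

The true model must be compared with $2^d-1$ competitors at once. For a competitor $S$, let
$$k=k(S)=|S\,\triangle\,T|,\qquad m=m(S)=|T\setminus S|$$
count all its mistakes and its omissions, respectively. Then $0\le m\le k\le d$ and $|S|-|T|=k-2m$. Let $\hat\tau\ge0$ be the smallest eigenvalue of $n^{-1}\mathbb X^\top\mathbb X$, and set $\rho=\hat\tau\beta_{\min}^2/(4\sigma^2)$.

**Lemma 1.** *If $d/n\to0$, then $\mathrm{SSE}_T/n\to_p\sigma^2$ and, with probability tending to one,*
$$\frac{\mathrm{SSE}_S}{\mathrm{SSE}_T}\ \ge\ 1+\rho\,m-24\,k\,\frac{\log n}{n}\qquad\text{for every }S\subset F.\tag{2.3}$$

Each omission thus costs at least $\rho$, while each mistake gains at most $24\log n/n$ from the noise. The three theorems follow by comparing these two numbers with $a_n$.

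### 2.3. Technical Conditions

In our notation, WLL assume $C_n\to\infty$ and the following.

(C1) $EX_{ij}^4\le K$ for all $j$, where $K$ is a constant.

(C2) The smallest eigenvalue of $\Sigma$ is at least a constant $\kappa>0$.

(C3) $\limsup d/n^{\kappa^*}<1$ for some $\kappa^*<1$.

(C4) $a_nd\to0$ and $\beta_{\min}^2/(a_nd)\to\infty$.

They print (C4) with $\liminf\beta_{\min}$ in place of $\beta_{\min}$, which implies the form above. Citing Bai and Silverstein (2006), their proofs of all three theorems also use the following property.

(E) $P(\hat\tau\ge c)\to1$ for some constant $c>0$.

We state (E) explicitly because it does not always follow from (C1)–(C4); see Section 3. It is the only property of the design that our theorems use.

### 2.4. BIC with Unpenalized Estimators

**Theorem 1.** *If $C_n\to\infty$ and (C4) and (E) hold, then*
$$P\Big(\min_{S\not\supset T}\mathrm{BIC}_S>\mathrm{BIC}_F\Big)\to1 .$$

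**Theorem 2.** *Let $C_n\to\infty$ and $a_nd\to0$. With probability tending to one,*
$$\mathrm{BIC}_S-\mathrm{BIC}_T\ \ge\ \tfrac12a_n\,|S\,\triangle\,T|\tag{2.4}$$
*for every $S\supset T$. If also (E) holds and $\beta_{\min}^2/a_n\to\infty$, then with probability tending to one (2.4) holds for every $S\subset F$.*

The first assertion contains Theorem 2 of WLL and allows singular designs. The second gives the consistency of best subset selection, with a margin that we use for shrinkage estimators.

### 2.5. BIC with Shrinkage Estimators

Let $\hat\beta_\lambda$ be a local or global minimizer of
$$Q_\lambda(\beta)=n^{-1}\|\mathbb Y-\mathbb X\beta\|^2+\sum_{j=1}^dp_{\lambda,j}(|\beta_j|).$$
The penalties may depend on the data. We write $\dot p_{\lambda,j}$ for the derivative, which at zero means the right derivative and may be $+\infty$. Let $S_\lambda$ be the support of $\hat\beta_\lambda$, let $\mathrm{SSE}_\lambda=\|\mathbb Y-\mathbb X\hat\beta_\lambda\|^2$, and let $\hat\lambda$ minimize
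$$\mathrm{BIC}_\lambda=\log(\mathrm{SSE}_\lambda/n)+a_n|S_\lambda| .$$
As in Section 2.5 and condition (2.10) of WLL, we assume a reference sequence $\lambda_n$ such that
$$P(S_{\lambda_n}\subset T)\to1,\qquad \sum_{j\in T}\dot p_{\lambda_n,j}\big(|\hat\beta_{\lambda_n,j}|\big)^2=o_p(\log n/n).\tag{2.5}$$

**Theorem 3.** *Let $C_n\to\infty$, $a_nd\to0$ and $\beta_{\min}^2/a_n\to\infty$. If (E) and (2.5) hold, then $P(S_{\hat\lambda}=T)\to1$.*

*Remark 1.* Condition (C4) implies both rate conditions on $a_n$ in Theorem 3. The requirement on $\beta_{\min}^2$ here is weaker than that in (C4) by a factor of $d$. Signal conditions of a similar order are known for other criteria (e.g., Zhang et al., 2026).

## 3. EXAMPLES

The first two examples establish (E), and the third shows that it cannot simply be dropped. They are verified in Appendix E.

*Example 1.* If (C1) and (C2) hold and $d^2/n\to0$, then (E) holds. In this range, all three theorems of WLL follow under their printed conditions.

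*Example 2.* Suppose that (C2) and (C3) hold and that, for a constant $L$,
$$E(u^\top X_i)^4\le L\,(u^\top\Sigma u)^2\qquad\text{for all }u\in\mathbb R^d.\tag{3.1}$$
Then (E) holds, whatever the value of $\kappa^*<1$. This covers $X_i=\Sigma^{1/2}Z_i$, where $Z_i$ has independent standardized entries with uniformly bounded fourth moments. That is the usual setting of the random matrix theory invoked by WLL, and it includes the normal designs of their simulations. Eigenvalue bounds of this kind are known in sharper forms (Koltchinskii and Mendelson, 2015; Oliveira, 2016). We include a short proof based on the small-ball idea of the former paper.

*Example 3.* Take any sequences $d$ and $C_n\to\infty$ satisfying (C3), $a_nd\to0$ and $d^2/n\not\to0$. Let $v=d^{-1/2}(1,\dots,1)^\top$ and
$$X_i=(I_d-vv^\top)G_i+\xi_iv,\qquad\beta_0=(1,\dots,1)^\top,\qquad\sigma=1 .$$
Here $G_i\sim N(0,I_d)$, and $\xi_i$ is an independent symmetric variable with
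$$P(\xi_i^2=1/n)=1-d^{-2},\qquad P\big(\xi_i^2=d^2-(d^2-1)/n\big)=d^{-2}.$$
Let $\hat\beta_\lambda$, $\lambda>0$, be a global SCAD minimizer. Then (C1)–(C4) and (2.5) hold, and the reference estimator equals the oracle estimator with probability tending to one. Yet the conclusions of Theorems 1 and 3 both fail. If $d^2/n\to\infty$, the probabilities in those conclusions tend to zero. The reason is that nearly all the variance in direction $v$ comes from an event too rare to be reliably observed.

## 4. CONCLUDING REMARKS

Theorem 2 of WLL holds as printed. Their Theorems 1 and 3 hold whenever the eigenvalue bound used in their own proofs is valid. We have not proved these two theorems from (C1)–(C4) alone when $d^2/n\not\to0$, because they are then false. By Examples 1 and 3, $d^2/n\to0$ is exactly the range of dimensions in which the printed conditions suffice. The case $d>n$ lies outside both their results and ours.

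## APPENDIX

### Appendix A. Proof of Lemma 1

Fix $S$ and condition on $\mathbb X$. The symmetric matrix
$$A=P_T-P_S=(P_T-P_{S\cap T})-(P_S-P_{S\cap T})$$
has rank at most $|T\setminus S|+|S\setminus T|=k$. Let $z=z_S$ be the orthogonal projection of $\varepsilon$ onto the range of $A$.

Put $\mu=\mathbb X\beta_0$ and $w=A\mu=\mu-P_S\mu$, so that $\mu^\top A\mu=\|w\|^2$. Since $A\varepsilon=Az$ and $z^\top Az\ge-\|P_Sz\|^2\ge-\|z\|^2$,
$$\mathrm{SSE}_S-\mathrm{SSE}_T=\mathbb Y^\top A\mathbb Y=\|w\|^2+2w^\top z+z^\top Az\ \ge\ \tfrac12\|w\|^2-3\|z\|^2,\tag{A.1}$$
where we used $2w^\top z\ge-\frac12\|w\|^2-2\|z\|^2$. Moreover, $w=\mathbb X(\beta_0-b)$ for some $b$ supported in $S$. Hence $\|w\|^2\ge n\hat\tau\beta_{\min}^2m$.

The variable $\|z\|^2/\sigma^2$ is chi-square with at most $k$ degrees of freedom, so $E\exp\{\|z\|^2/(4\sigma^2)\}\le2^{k/2}$. Exactly $\binom dk$ models make $k$ mistakes, and $z_T=0$. By Markov's inequality,
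$$P\Big(\|z_S\|^2>4\sigma^2k(S)\log n\ \text{ for some }S\Big)\le\sum_{k=1}^d\binom dk\Big(\frac{\sqrt2}{n}\Big)^k=\Big(1+\frac{\sqrt2}{n}\Big)^d-1\to0 .$$
This bound does not depend on $\mathbb X$. Thus, with probability tending to one, every $S$ satisfies
$$\mathrm{SSE}_S-\mathrm{SSE}_T\ge\tfrac12n\hat\tau\beta_{\min}^2m-12\sigma^2k\log n.\tag{A.2}$$

Finally, given $\mathbb X$, the variable $\mathrm{SSE}_T/\sigma^2$ is chi-square with between $n-d$ and $n$ degrees of freedom. Hence $\mathrm{SSE}_T/n\to_p\sigma^2$. Dividing (A.2) by $\mathrm{SSE}_T$ on the event $n\sigma^2/2\le\mathrm{SSE}_T\le2n\sigma^2$ gives (2.3). ∎

### Appendix B. Proof of Theorem 1

In this proof and the next, $C_n\to\infty$ and $a_nd\to0$. So Lemma 1 applies, and we may assume
$$24\log n/n\le a_n/4,\qquad a_nd\le1/16.\tag{A.3}$$
By (C4) and (E), $\rho\ge3a_nd$ with probability tending to one. If $S\not\supset T$, then $m\ge1$, and (2.3) gives
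$$\mathrm{SSE}_S/\mathrm{SSE}_F\ge\mathrm{SSE}_S/\mathrm{SSE}_T\ge1+2a_nd>e^{a_nd}.$$
The penalties of $S$ and $F$ differ by at most $a_nd$, so $\mathrm{BIC}_S>\mathrm{BIC}_F$. ∎

### Appendix C. Proof of Theorem 2

The inequality $\rho m\ge2a_nm$ is trivial for $S\supset T$. Under the additional assumptions, it holds for all $S$ with probability tending to one. Whenever it holds, (2.3) and (A.3) give
$$\mathrm{SSE}_S/\mathrm{SSE}_T\ge1+x,\qquad x=a_n(2m-k/4).$$
Since $|x|\le2a_nk\le1/8$, we have $\log(1+x)\ge x-x^2\ge x-a_nk/4$. Therefore
$$\mathrm{BIC}_S-\mathrm{BIC}_T\ge x-a_nk/4+a_n(k-2m)=a_nk/2 .\qquad∎$$

### Appendix D. Proof of Theorem 3

Let $r=\mathbb Y-\mathbb X\hat\beta_{\lambda_n}$. The first-order condition for $Q_{\lambda_n}$ in coordinate $j$ gives
$$2n^{-1}|\mathbb X_j^\top r|\le\big|\dot p_{\lambda_n,j}(|\hat\beta_{\lambda_n,j}|)\big|,$$
whether or not that coordinate is zero. With probability tending to one, $\hat\tau\ge c$ and $S_{\lambda_n}\subset T$. On this event $r-P_Tr=\mathbb Y-P_T\mathbb Y$, so (2.5) yields
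$$\mathrm{SSE}_{\lambda_n}-\mathrm{SSE}_T=\|P_Tr\|^2\le\frac{\|\mathbb X_T^\top r\|^2}{nc}=o_p(\log n).$$
Since $\mathrm{SSE}_T/n\to_p\sigma^2$ and $|S_{\lambda_n}|\le|T|$, it follows that $\mathrm{BIC}_{\lambda_n}\le\mathrm{BIC}_T+o_p(\log n/n)$.

Least squares gives $\mathrm{SSE}_\lambda\ge\mathrm{SSE}_{S_\lambda}$ for every $\lambda$. By Theorem 2, with probability tending to one, every $\lambda$ with $S_\lambda\neq T$ therefore satisfies
$$\mathrm{BIC}_\lambda\ge\mathrm{BIC}_{S_\lambda}\ge\mathrm{BIC}_T+a_n/2>\mathrm{BIC}_{\lambda_n}.$$
No such $\lambda$ minimizes the criterion. ∎

### Appendix E. Verification of the Examples

*Example 1.* Let $\|\cdot\|_{\mathrm{Fr}}$ denote the Frobenius norm. By (C1) and the Cauchy–Schwarz inequality, each entry of $n^{-1}\mathbb X^\top\mathbb X$ has variance at most $K/n$. Hence
$$E\|n^{-1}\mathbb X^\top\mathbb X-\Sigma\|_{\mathrm{Fr}}^2\le Kd^2/n\to0,$$
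and (C2) gives (E) with $c=\kappa/2$.

*Example 2.* Put $q=1/(8L)$. For a unit vector $u$, the Paley–Zygmund inequality, (C2) and (3.1) give $P\{(u^\top X_i)^2\ge\kappa/2\}\ge2q$. By Hoeffding's inequality,
$$P\big(\|\mathbb Xu\|^2<q\kappa n/2\big)\le e^{-2q^2n}.$$
The unit sphere has a $1/n$-net of at most $(3n)^d$ points, which is $e^{o(n)}$ by (C3). So, with probability tending to one, $\|\mathbb Xu\|^2\ge q\kappa n/2$ on the whole net.

Since $E\|\mathbb X\|_{\mathrm{Fr}}^2=nd$, we also have $P(\|\mathbb X\|_{\mathrm{Fr}}>n)\le d/n\to0$. With probability tending to one, every unit vector thus satisfies $\|\mathbb Xu\|\ge(q\kappa n/2)^{1/2}-1$. This gives (E) with $c=q\kappa/4$.

If $Z_i$ has independent standardized entries with fourth moments at most $K'$, expansion gives $E(t^\top Z_i)^4\le\max(K',3)\|t\|^4$. Taking $t=\Sigma^{1/2}u$ verifies (3.1) for $X_i=\Sigma^{1/2}Z_i$.

*Example 3.* We first check the conditions. Since $E\xi_i^2=1$, we have $\Sigma=I_d$. Since $\xi_i^2\le d^2$, we have $E\xi_i^4\le d^2$. Each $X_{ij}$ is the sum of $\xi_i/\sqrt d$ and an independent $N(0,1-1/d)$ variable, so $EX_{ij}^4\le3+E\xi_i^4/d^2\le4$. As $\beta_{\min}=1$, conditions (C1)–(C4) hold. Note that $T=F$.

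Next we construct $\lambda_n$, taking $n$ large enough that $d<n$. In an orthonormal basis starting with $v$, the design has the nonzero first column $(\xi_i)$ and $d-1$ independent normal columns. Almost surely it has full rank, and the least squares estimator $\tilde\beta$, which here is the oracle estimator, has no zero coordinate.

The SCAD penalty satisfies $\lambda\min(t,\lambda)\le p_\lambda(t)\le\lambda t$ and is constant for $t\ge3.7\lambda$. The inequality $Q_\lambda(\hat\beta_\lambda)\le Q_\lambda(\tilde\beta)$ gives
$$n^{-1}\|\mathbb X(\hat\beta_\lambda-\tilde\beta)\|^2\le\lambda\|\tilde\beta\|_1 .$$
For fixed data and all sufficiently small $\lambda$, every $|\hat\beta_{\lambda,j}|$ therefore exceeds $3.7\lambda$. The penalty derivatives then vanish, and $\hat\beta_\lambda=\tilde\beta$. Choose a deterministic $\lambda_n\in(0,1/n)$ for which this happens with probability at least $1-1/n$. Then (2.5) holds.

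Now let $B$ be the event that $\xi_i^2=1/n$ for all $i$. Its probability $(1-d^{-2})^n$ is bounded away from zero along a subsequence, and tends to one if $d^2/n\to\infty$. On $B$ we have $\|\mathbb X\beta_0\|^2=d\sum_i\xi_i^2=d$, and hence
$$\mathrm{BIC}_\emptyset-\mathrm{BIC}_F\le\frac{\|P_F\mathbb Y\|^2}{\mathrm{SSE}_F}-a_nd\le\frac{2d+2\|P_F\varepsilon\|^2}{\mathrm{SSE}_F}-a_nd .$$
The last fraction is $O_p(d/n)=o_p(a_nd)$. So $\mathrm{BIC}_\emptyset<\mathrm{BIC}_F$ with probability at least $P(B)-o(1)$, and the conclusion of Theorem 1 fails.

Finally, take $\lambda$ so large that $\lambda^2>\|\mathbb Y\|^2/n$ and $\lambda>2\|\mathbb X^\top\mathbb Y\|_\infty/n$. If some $|b_j|\ge\lambda$, then $Q_\lambda(b)\ge\lambda^2>Q_\lambda(0)$. For any other $b\ne0$,
$$Q_\lambda(b)-Q_\lambda(0)\ge\big(\lambda-2\|\mathbb X^\top\mathbb Y\|_\infty/n\big)\|b\|_1>0 .$$
Thus $\hat\beta_\lambda=0$, and the path attains the value $\mathrm{BIC}_\emptyset$. Every point of the path with support $T=F$ has criterion value at least $\mathrm{BIC}_F$. Hence $P(S_{\hat\lambda}=T)\le1-P(B)+o(1)$, and the conclusion of Theorem 3 fails as well. ∎
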